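# Matching bounds on memory and acceleration for memory gradient methods with fixed nonnegative coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

A memory gradient method builds each step from a few stored gradients. We determine how the best worst-case rate depends on the number $m$ of stored gradients, when the coefficients are nonnegative and fixed in advance, any gradients may be selected for storage, and the dimension is unrestricted. Let $\delta(t,m)=1/\log(2+m/\log t)$. On smooth convex functions, the best guarantee for the squared gradient norm after $N$ steps, relative to the initial gap, has order $N^{-2+\Theta(\delta(N,m))}$. The lower bound also holds for function values. If $2\sqrt N\le m=o(N)$, the best gradient guarantee is $(16+o(1))/N^2$, so asymptotically twice as many steps are needed as with full memory. On strongly convex functions with a large condition number $\kappa$, the number of steps needed for relative accuracy $\varepsilon\le\kappa^{-2}$ has order $\kappa^{1/2+\Theta(\delta(\kappa,m))}\log(1/\varepsilon)$.

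*Keywords:* Unconstrained optimization; Memory gradient method; Acceleration; Lower complexity bounds

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^d, \tag{1}$$

where $f$ is convex with an $L$-Lipschitz gradient and a minimizer $x^*$. For an iterate $x_k$ we write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and we put $f^*=f(x^*)$. Logarithms are natural unless a base is shown.

Steepest descent uses only the current gradient. The conjugate gradient method and Nesterov's method [1] are much faster, and their steps involve all earlier gradients. Shi and Shen [2] studied a memory gradient method that combines the last $m$ gradients. They compared its direction with a truncated conjugate gradient direction, suggested looking for other coefficients, and advised a larger $m$ for ill-conditioned problems. Their analysis shows no gain from increasing $m$. How many gradients must a truncated method remember in order to keep the accelerated rate, and which ones?

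We study this question for methods of the form

$$x_k=x_{k-1}-\frac1L\sum_{j<k}h_{kj}g_j,\qquad h_{kj}\ge0,\qquad k=1,\dots,N, \tag{2}$$

whose coefficients are chosen before the run. The *memory* of (2) is

$$\max_k\ \#\{j<k:\ h_{tj}>0\text{ for some }t\ge k\}. \tag{3}$$

This is the number of gradients that have to be held at one time. They need not be the most recent ones.

Let $G(N,m)$ and $R(N,m)$ be the infima, over methods (2) with memory at most $m$, of the worst-case values of

$$\frac{\|g_N\|^2}{L(f_0-f^*)}\qquad\text{and}\qquad\frac{f_N-f^*}{L\|x_0-x^*\|^2},$$

respectively. Let $K(\kappa,m,\varepsilon)$ be the least $N$ for which such a method guarantees $f_N-f^*\le\varepsilon(f_0-f^*)$ whenever $f$ is also $L/\kappa$-strongly convex. Worst cases range over all dimensions.

The two extremes are understood. For $m=1$, the silver stepsizes [3] give $R(N,1)=O(N^{-\log_2(1+\sqrt2)})$. Following [4,5], Jeong and Hong [6] proved that this order is sharp, even for real stepsizes. With full memory, the method OGM-G [7] gives $G(N,N)\le(4+o(1))/N^2$; see [8] for exact optimality results in that setting. Between the extremes, Kuruzov, Dorofeev and Gasnikov [9] showed that exact subspace search over the latest gradients and steps needs a window of order $\sqrt\kappa$ to be accelerated. Their result does not concern selected gradients.

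In this paper we bound the trade-off from both sides for every $m\ge1$. Put

$$\delta(t,m)=\frac1{\log(2+m/\log t)},\qquad t\ge2 .$$

With an absolute constant $c>0$, we prove the following.

- For $N\ge2$ (Theorems 3.1 and 4.1),
$$cN^{-2+c\delta(N,m)}\le G(N,m)\le4N^{-2+3\delta(N,m)},\qquad R(N,m)\ge cN^{-2+c\delta(N,m)} .$$
- If $2\sqrt N\le m=o(N)$, then $G(N,m)=(16+o(1))/N^2$ (Theorem 4.2).
- For $\kappa\ge100$ and $\varepsilon\le\kappa^{-2}$ (Theorem 5.1),
$$c\kappa^{1/2+c\delta(\kappa,m)}\log(1/\varepsilon)\le K(\kappa,m,\varepsilon)\le2\kappa^{1/2+2\delta(\kappa,m)}\lceil\log_2(1/\varepsilon)\rceil .$$

Thus $G(N,m)=N^{-2+o(1)}$ holds exactly when $m/\log N\to\infty$, and $G(N,m)=O(N^{-2})$ holds exactly when $m\ge N^{\Omega(1)}$. If (2) may use only the *last* $m$ gradients, the exponent $2$ requires $m\ge N^{1-o(1)}$.

The lower bounds are the main contribution. They start from the dual certificates of performance estimation [10,11], whose sign structure is also used in [12]. We apply discrete potential theory to a certificate and obtain a subadditive length for intervals of iterations. We then show that this length can be nearly additive over many subintervals only if many gradients are held across them.

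The results count stored *gradients*, as in [2]. A method that may store running sums needs only one auxiliary vector to accelerate, and that notion of memory is studied in [13]. Our lower bounds do not cover negative or adaptive coefficients, so they do not apply to the line search algorithm of [2] itself.

Section 2 presents an algorithm, and Section 3 gives its global rate. Section 4 contains the lower bounds for convex functions. Section 5 treats strongly convex functions.

## 2. New algorithm

After dividing $f$ by $L$, we work under the following assumption.

**(H1)** $f$ is convex, has a minimizer, and has a $1$-Lipschitz gradient.

Put $y_k=x_k-g_k$ and $F_k=f_k-\frac12\|g_k\|^2$. The standard inequality $f_i\ge f_j+g_j^T(x_i-x_j)+\frac12\|g_i-g_j\|^2$ [1, Theorem 2.1.5], applied to two iterates or to an iterate and $x^*$, gives

$$F_i\ge F_j+g_j^T(y_i-y_j),\qquad F_i\ge f^*. \tag{4}$$

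A *plan* is either a single step or a composite $P'*P''$ of two plans. A single step has *strength* $1$. If $P'$ and $P''$ have strengths $\tau'$ and $\tau''$, the strength of $P'*P''$ is the positive root $\tau$ of

$$\tau^2-\tau'\tau=(\tau'')^2. \tag{5}$$

In particular, $\tau>\tau'$ and $\tau\ge\tau''+\tau'/2$.

**Algorithm A$(P;u,v)$.** The input is a plan $P$, vectors $u,v$, and the current iterate $x_i$.

*Step 1.* If $P$ is a single step, set $x_{i+1}=x_i-(g_i+2u+v)$ and stop. Otherwise write $P=P'*P''$ and set $\gamma=\tau''/\tau$.

*Step 2.* Run A$(P';\,u+(\tau-\tau')v,\,v)$. Store the gradient $g_j$ at the point reached.

*Step 3.* Run A$(P'';\,\gamma u,\,\gamma^2v+(1-\gamma^2)g_j)$. Then discard $g_j$.

The outermost call has $u=v=0$. Inner calls represent $u$ and $v$ by their coefficients with respect to the stored gradients.

**Remark.** When every first part $P'$ is a single step, (5) is the parameter recursion of OGM-G [7]. Binary composition is used for stepsize schedules in [14,15], and the storage pattern resembles checkpointing [16].

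Define $r(P)=0$ for a single step and $r(P'*P'')=\max\{r(P'),r(P'')+1\}$.

**Lemma 2.1.** *Algorithm A$(P;0,0)$ has the form (2) and memory at most $\max\{1,r(P)\}$.*

**Proof.** All coefficients in Steps 1–3 are fixed and nonnegative. The gradient $g_0$ is used only in the first step. Any other gradient $g_j$ is used only within the second part of the unique composite whose first part ends at $x_j$. Each step lies in at most $r(P)$ second parts. □

**Lemma 2.2.** *Assume (H1). If A$(P;u,v)$ leads from $x_i$ to $x_k$ and $P$ has strength $\tau$, then*

$$F_k-F_i-v^T(y_k-y_i)\le\|u+\tau v\|^2-\|u+\tau g_k\|^2. \tag{6}$$

**Proof.** For a single step, $y_k-y_i=-(2u+v+g_k)$. By (4), the left side of (6) is at most $-(g_k-v)^T(2u+v+g_k)$, which equals the right side.

For a composite, put $v'=\gamma^2v+(1-\gamma^2)g_j$. By (5), $\tau v'=(\tau-\tau')v+\tau'g_j$. Induction gives

$$F_j-F_i-v^T(y_j-y_i)\le\|u+\tau v\|^2-\|u+\tau v'\|^2,$$

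$$F_k-F_j-v'^T(y_k-y_j)\le\gamma^2\big(\|u+\tau v'\|^2-\|u+\tau g_k\|^2\big).$$

By (4), the second left side is at least $\gamma^2\big(F_k-F_j-v^T(y_k-y_j)\big)$. Divide the second inequality by $\gamma^2$ and add the first. □

## 3. Global convergence

Fix an integer $b\ge1$. Let $P_0$ be a single step, and let

$$P_l=P_{l-1}*(P_{l-1}*(\cdots*P_{l-1}))$$

with $b$ copies of $P_{l-1}$. By induction,

$$P_l\text{ has }b^l\text{ steps},\qquad r(P_l)\le l(b-1),\qquad \tau(P_l)\ge\Big(\frac{b+1}2\Big)^l. \tag{7}$$

**Theorem 3.1.** *If $l\ge1$ is an integer and $l(N^{1/l}-1)\le m$, then $G(N,m)\le4^l/N^2$. Consequently $G(N,m)\le4N^{-2+3\delta(N,m)}$ for all $N\ge2$ and $m\ge1$.*

**Proof.** Take $b=\lfloor N^{1/l}\rfloor$, run A$(P_l;0,0)$, and append zero steps. By (7), $\tau\ge N/2^l$. By (4) and (6), $\tau^2\|g_N\|^2\le f_0-f^*$. Lemma 2.1 bounds the memory.

Now put $\Lambda=2+m/\log N$. If $\Lambda<4$, the second claim follows from $\|g_0\|^2\le2(f_0-f^*)$. Otherwise take $l=\lceil2\log N/\log\Lambda\rceil$. Then

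$$l(N^{1/l}-1)\le N^{1/l}\log N\le\sqrt\Lambda\,\log N\le m,$$

and $4^l\le4N^{3/\log\Lambda}$. □

## 4. Further convergence properties: lower bounds

In this section $\phi,\psi,\chi$ denote real vectors indexed by $0,\dots,N$, and $e_j$ denotes a coordinate vector. Inequalities between vectors are entrywise. An *interval* is a nonempty set of consecutive indices.

Let $H=(h_{kj})$, and let $\Sigma$ be the lower triangular matrix of ones. For $\nu\ge0$ put

$$W=\mathrm{Id}+\Sigma H,\qquad W_\nu=(\mathrm{Id}+\nu W)^{-1}W .$$

Then (2) is equivalent to $y_i=x_0-\sum_jW_{ij}g_j$. Positive $\nu$ is needed only in Section 5.

Call a square matrix $M$ *admissible* if its off-diagonal entries are nonpositive, its row and column sums are nonnegative, and $\psi^TM\psi>0$ for $\psi\ne0$. Such a matrix is a nonsingular M-matrix, so its inverse is nonnegative [17, Chapter 6]. Its transpose, principal submatrices and Schur complements are again admissible. We therefore have the *minimum principle*: if $M^T\psi\ge0$ on a set of indices and $\psi\ge0$ outside that set, then $\psi\ge0$.

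**Lemma 4.1.** *Let $\rho>\rho_0\ge0$.*

*(a) Suppose that (2) guarantees $f_N-f^*\le\rho_0\|x_0-x^*\|^2$ for all $\frac\nu{1+\nu}$-strongly convex $f$ satisfying (H1). Then some admissible $M$ satisfies $\mathbf 1^TM\mathbf 1\ge1$ and*

$$\big(\psi^TM(\mathbf 1-\nu W_\nu\mathbf 1)\big)^2\le4\rho\,\psi^TMW_\nu\psi\quad\text{for all }\psi. \tag{8}$$

*(b) Suppose that (2) guarantees $\|g_N\|^2\le\rho_0(f_0-f^*)$ under (H1). Then some admissible $M$ satisfies $\mathbf 1^TM\mathbf 1=\rho$ and*

$$\psi_N^2\le\psi^TMW\psi\quad\text{for all }\psi. \tag{9}$$

**Proof.** (a) Take arbitrary vectors $x_0,\bar g_0,\dots,\bar g_N$ and numbers $F_j\ge0$. Define

$$y_i=(\mathbf 1-\nu W_\nu\mathbf 1)_i\,x_0-\sum_j(W_\nu)_{ij}\bar g_j,\qquad y_*=0,\qquad F_*=0,$$

and $Q_{ij}=F_i-F_j-\bar g_j^T(y_i-y_j)$ for $i\in\{0,\dots,N,*\}$, $0\le j\le N$, $i\ne j$.

Suppose that all $Q_{ij}\ge0$. Let $f$ be the Moreau envelope, with parameter $1$, of

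$$y\mapsto\max\Big\{0,\ \max_j\big(F_j+\bar g_j^T(y-y_j)\big)\Big\}+\frac\nu2\|y\|^2 .$$

Then $f$ belongs to the stated class, with $x^*=0$ and $f^*=0$. At the point $y_j+g_j$, where $g_j=\bar g_j+\nu y_j$, its gradient is $g_j$ and its value is $F_j+\frac\nu2\|y_j\|^2+\frac12\|g_j\|^2$. These points are the iterates of (2), so $F_N\le\rho_0\|x_0\|^2$. If also $F_N-\rho\|x_0\|^2\ge0$, then $x_0=x^*$ and all the data vanish.

The forms $Q_{ij}$ and $F_N-\rho\|x_0\|^2$ are linear in $F$ and in the Gram matrix $\Gamma$ of the vectors. We have shown that their minimum is negative on the compact convex set

$$\{\Gamma\succeq0,\ F\ge0,\ \operatorname{tr}\Gamma+\mathbf 1^TF=1\}.$$

By the minimax theorem, some convex combination of the forms is negative on this set. A small perturbation makes all its weights positive. Hence there are $\lambda_{ij}>0$ with

$$F_N-\rho\|x_0\|^2+\sum\lambda_{ij}Q_{ij}\le0$$

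for all data with $F\ge0$.

Put $M_{ji}=-\lambda_{ij}$ for $i\ne j$, and $M_{jj}=\sum_i\lambda_{ij}$, where the sum includes $i=*$. The coefficients of $F$ give $M^T\mathbf 1\ge e_N$. Taking $F=0$ and scalar data $\bar g_j=\psi_j$, and maximizing over $x_0$, gives (8). Finally, $M$ is admissible because $M\mathbf 1\ge0$ and

$$2\psi^TM\psi=\sum_{i,j\ne*}\lambda_{ij}(\psi_i-\psi_j)^2+\sum_j(M\mathbf 1+M^T\mathbf 1)_j\psi_j^2 .$$

(b) Repeat the argument with $\nu=0$ and $x_0=0$. Omit the forms $Q_{*j}$, and replace $F_N-\rho\|x_0\|^2$ by $\|g_N\|^2-\rho(F_0+\frac12\|g_0\|^2)$. The function $f$ has a minimizer and $f^*\ge0$, since it is the envelope of a nonnegative polyhedral function. If all forms are nonnegative, then $F_0=0$ and $g_0=0$, so again all the data vanish.

The multipliers give a matrix $M_0$ with

$$M_0\mathbf 1=0,\qquad M_0^T\mathbf 1\ge-\rho e_0,\qquad \psi_N^2\le\tfrac\rho2\psi_0^2+\psi^TM_0W\psi .$$

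Take $M=M_0+\rho e_0e_0^T$. □

A *certified pair* $(M,V)$ consists of an admissible $M$ and a lower triangular $V$ with diagonal entries at most $1$, such that $B(\chi,\psi)=\chi^TMV\psi$ satisfies $B(\psi,\psi)\ge0$. It defines a semi-inner product and a seminorm,

$$\langle\chi,\psi\rangle=\tfrac12\big(B(\chi,\psi)+B(\psi,\chi)\big),\qquad\|\psi\|_B^2=B(\psi,\psi).$$

A vector $\psi$ is a *potential on the interval $I$* if $\psi=0$ before $I$, $M^T\psi\ge0$ on $I$, and $M^T\psi=0$ after $I$. For example, $\mathbf 1$ is a potential on $[0,N]$. The *flux*, *charge* and *size* of a potential are

$$\Theta_t(\psi)=\sum_{j\ge t}(M^T\psi)_j,\qquad c(\psi)=\Theta_{\min I}(\psi),\qquad[\psi]=\sqrt{c(\psi)\|\psi\|_\infty}.$$

The *length* $\sigma(I)$ is the least number such that $\|\psi\|_B\le\sigma(I)[\psi]$ for all potentials on $I$. It does not change when $M$ is rescaled.

**Lemma 4.2.** *Let $\phi$ be a potential on $I$ for a certified pair.*

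*(a) We have $\phi\ge0$. The flux $\Theta_t(\phi)$ is nonnegative, nondecreasing for $t\le\min I$, and nonincreasing afterwards. Moreover, $\|M^T\phi\|_1\le2c(\phi)$, and $|\phi^TM\psi|\le c(\phi)\|\psi\|_\infty$ for $\psi\ge0$.*

*(b) If $\chi$ vanishes at all indices up to $\max I$, then $B(\phi,\chi)=0$ and $B(\chi,\phi)=2\langle\chi,\phi\rangle$.*

*(c) If $I$ is split into consecutive intervals $I_1,\dots,I_q$, then $\phi=\psi^1+\dots+\psi^q$, where $\psi^r$ is a potential on $I_r$, $\psi^r\le\phi$, and $c(\psi^r)\le\Theta_{\min I_r}(\phi)\le c(\phi)$.*

*(d) We have $\sigma(I)\le\sum_r\sigma(I_r)$ and $\sigma(I)\le|I|$.*

**Proof.** The minimum principle gives $\phi\ge0$, so $M^T\phi\le0$ before $I$. Together with $\Theta_0(\phi)=\phi^TM\mathbf 1\ge0$, this proves (a). Part (b) holds because $V$ is lower triangular.

For (c), let $\phi^r$ vanish before $I_r$ and satisfy $M^T\phi^r=M^T\phi$ at all other indices. Put $\phi^{q+1}=0$. Each $\phi^r$ is a potential, so $M^T\phi^{r+1}\le0$ on $I_r$. Hence $\psi^r=\phi^r-\phi^{r+1}$ is a potential on $I_r$. The bounds follow because entries and fluxes are additive and nonnegative.

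The triangle inequality now gives subadditivity. A potential on $\{j\}$ satisfies $\|\psi\|_B^2=c(\psi)V_{jj}\psi_j\le[\psi]^2$, so $\sigma(\{j\})\le1$. □

The next lemma is an inequality of Hardy type. When a potential is evaluated at a single index, it improves the triangle inequality by a factor close to $2$.

**Lemma 4.3.** *Let $J$ be split into intervals $J_1,\dots,J_q$, and let $i\in J$. Suppose that $\psi_i\le a_r[\psi]$ for all potentials on $J_r$, where $0\le a_r\le a$. Then for every potential $\phi$ on $J$ and every $\theta\in(0,1)$,*

$$\phi_i\le\Big(\frac a\theta+\frac1{2-\theta}\sum_ra_r\Big)[\phi].$$

**Proof.** Let $Z_r$ be the inverse of the principal submatrix of $M^T$ on the indices $\ge\min J_r$, extended by zeros. Put $Z_{q+1}=0$ and $t_r^2=(Z_r)_{ii}$. The minimum principle, applied to $t_r^2\mathbf 1-Z_re_i$, shows that no entry in column $i$ of $Z_r$ exceeds $t_r^2$. By transposition, the same holds for row $i$. Thus $\phi_i\le t_1^2c(\phi)$, and so $\phi_i\le t_1[\phi]$.

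By the proof of Lemma 4.2(c), $(Z_r-Z_{r+1})e_i$ is a potential on $J_r$ of size at most $t_r$. Hence

$$0\le t_r^2-t_{r+1}^2\le a_rt_r .$$

This gives $t_r-t_{r+1}\le a$. If $t_r\ge a/\theta$, then $t_{r+1}\ge(1-\theta)t_r$, and therefore $t_r-t_{r+1}\le a_r/(2-\theta)$. Summing over these $r$ gives the required bound on $t_1$. □

We come to the main lemma. Here the condition $H\ge0$ is used for the first time in this section.

**Lemma 4.4.** *Consider a sequence of certified pairs $(M,W)$ with $H\ge0$, and of intervals $I$ split into $I_1,\dots,I_{4p}$, where $p\to\infty$. Suppose that*

$$\sigma(I_r)\le\beta\ \text{ for all }r,\qquad\beta\ge1,\qquad\sigma(I)=(1-o(1))\,4p\beta .$$

*Let $J=I_{p+1}\cup\dots\cup I_{2p}$. Let $S$ be the set of $j\in J$ such that $h_{tj}>0$ for some $t\in I_{3p}\cup\dots\cup I_{4p}$. Then:*

*(a) $|S|\ge p/11$ eventually;*

*(b) if $|S|=o(|J|)$, then $p\beta\le(\frac12+o(1))|J|$.*

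**Proof.** Throughout this proof we divide $B$ and $H$ by $\beta^2$. Put $s_r=\min I_r$ and

$$T(\chi,\psi)=\sum_t\Theta_t(\chi)(H\psi)_t=B(\chi,\psi)-\beta^{-2}\chi^TM\psi .$$

For a potential $\chi$ and a vector $\psi\ge0$, all terms of this sum are nonnegative, and

$$|T(\chi,\psi)-B(\chi,\psi)|\le c(\chi)\|\psi\|_\infty. \tag{10}$$

After rescaling $M$, choose a potential $\phi$ on $I$ with $\|\phi\|_\infty=c(\phi)=1$ and $\|\phi\|_B=4p-o(p)$. Split $\phi=\sum\psi^r$ by Lemma 4.2(c). Since $\|\psi^r\|_B^2\le c(\psi^r)\le1$, the following sums have nonnegative terms and satisfy

$$\sum_r\big(1-c(\psi^r)\big)=o(p),\qquad\sum_{r,k}\big(1-\langle\psi^r,\psi^k\rangle\big)=o(p^2). \tag{11}$$

*Step 1: the flux is local.* Define

$$T_k(\psi)=\sum_{t\in I_{k-1}\cup I_k}\Theta_t(\psi^k)(H\psi)_t .$$

For $r<k$, Lemma 4.2(b) and (10) give $0\le T_k(\psi^r)\le T(\psi^k,\psi^r)\le3$. We claim that

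$$\sum_{r<k}|T_k(\psi^r)-2|=o(p^2). \tag{12}$$

The same estimate holds for $T(\psi^k,\psi^r)$ by (11), because $\sum_r|(\psi^k)^TM\psi^r|\le2$. It remains to bound the sum of the differences $T(\psi^k,\psi^r)-T_k(\psi^r)$.

Choose $\theta\to0$ so that all but $o(p)$ indices $b$ are *full*, meaning that $c(\psi^b)\ge1-\theta$. The pairs for which $k-1$ is not full contribute $o(p^2)$.

For $t\ge s_1$, let $b$ be the first full index with $s_b>t$, if there is one. Lemma 4.2(a) gives

$$\sum_{k>b}\Theta_t(\psi^k)\le\sum_{k>b}\Theta_{s_b}(\psi^k)\le\theta,\qquad\Theta_t(\phi)\ge\Theta_{s_b}(\phi)\ge1-\theta .$$

If $k-1$ is full and $t<s_{k-1}$, then $k>b$. Also $(H\phi)_t=0$ for $t<s_1$. The remaining pairs therefore contribute at most $\frac\theta{1-\theta}T(\phi,\phi)=o(p^2)$. This proves (12).

*Step 2: regular indices.* Let $\omega=\frac1p\sum_{r\le p}\psi^r$, and put $n_k=T_k(\omega)$ for $k>p$. Then $\|\omega\|_B\le1$ and $0\le\omega\le1/p$. By (11) and (12),

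$$\langle\phi,\omega\rangle=4p-o(p),\qquad\sum_{k>p}|n_k-2|=o(p).$$

Call $r\in\{p+1,\dots,2p-6\}$ *regular* if

$$\sum_{k=r+2}^ln_k\ge\tfrac74(l-r-1)\qquad\text{for }r+2\le l\le4p. \tag{13}$$

Select greedily, from the left, disjoint ranges $[r+2,l]$ that violate (13) and cover $r+2$ for every irregular $r$. They contain at most $4\sum|n_k-2|$ indices in total. Thus $p-o(p)$ indices are regular.

*Step 3: the distant parts of the potentials are negligible.* For regular $r$, define $\chi^r$ by three conditions:

- $\chi^r=0$ before $I_{r+1}$;
- $\chi^r=\psi^r$ on $I_{r+7}\cup\dots\cup I_{4p}$;
- $M^T\chi^r=0$ at all other indices.

The minimum principle gives $0\le\chi^r\le\psi^r$. On $I_{r+7}\cup\dots\cup I_{4p}$ we have $M^T\chi^r=-M^T(\psi^r-\chi^r)\ge0$. Hence $\chi^r$ is a potential on $I_{r+1}\cup\dots\cup I_{4p}$.

Put $\eta_{rk}=\Theta_{s_k}(\chi^r)$ for $k>r$, and $E_r=\sum_{k>r}\eta_{rk}$. The sequence $\eta_{rk}$ is nonincreasing in $k$, and its first seven terms equal $c(\chi^r)$. We use $\sum_k\Theta_t(\psi^k)\le1$ and then sum by parts with (13):

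$$T(\chi^r,\omega)\ge\sum_{k=r+2}^{4p-1}\eta_{r,k+1}n_k\ge\tfrac74\sum_{k\ge r+3}\eta_{rk}\ge\tfrac54E_r .$$

By (10) and Lemma 4.2(b), for $p\ge3$,

$$\langle\chi^r,\omega\rangle\ge\tfrac12\Big(\tfrac54-\tfrac1{7p}\Big)E_r\ge\tfrac35E_r .$$

Let $\chi=\sum\chi^r$ and $E=\sum E_r$, with both sums over regular $r$. Split each $\chi^r$ by Lemma 4.2(c), and let $\xi^k$ be the sum of the pieces that belong to $I_k$. Then $\sum_kc(\xi^k)\le E$. Moreover, $\psi^k+\xi^k$ is a potential on $I_k$, and

$$\psi^k+\xi^k\le\sum_{r\le k}\psi^r\le\mathbf 1 .$$

Its seminorm is therefore at most $\sqrt{1+c(\xi^k)}$. Consequently

$$4p-o(p)+\tfrac35E\le\sum_k\langle\psi^k+\xi^k,\omega\rangle\le\sum_k\sqrt{1+c(\xi^k)}\le4p+\tfrac12E .$$

It follows that $E=o(p)$, and hence $\|\chi\|_B\le\sum_k\sqrt{c(\xi^k)}\le\sqrt{4pE}=o(p)$.

The potential $\Psi=\sum_{k>3p}\psi^k$ satisfies $\Psi\le\mathbf 1$, $c(\Psi)\le1$ and $\|\Psi\|_B\le p$. Applying (10) to $\Psi$ and to each $\chi^r$, we obtain

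$$T(\Psi,\chi)\le T(\Psi,\chi)+T(\chi,\Psi)\le2\langle\Psi,\chi\rangle+1+E=o(p^2). \tag{14}$$

*Step 4: conclusion.* For $j\in J$ put $w_j=\sum_{k>3p}T_k(e_j)$, and put $w_j=0$ elsewhere. Then $w\ge0$, and $w$ is supported in $S$. Within $I$, the vector $\psi^r-\chi^r$ is supported in $I_r\cup\dots\cup I_{r+6}\subset J$. By (12) and (14),

$$\sum_{r\text{ regular}}w^T(\psi^r-\chi^r)=(2-o(1))p^2. \tag{15}$$

Each term is at most $3p$, so at least $(\frac23-o(1))p$ terms are positive. Each index of $S$ occurs in at most seven terms. Since $2/21>1/11$, this proves (a).

For (b), let $\zeta^j$ be the potential on $\{j\}$ of size $1$, where $j\in J$. Every potential on $\{j\}$ is a multiple of it. We have $(\zeta^j)^TM\Psi=0$, so the Cauchy–Schwarz inequality for $M+M^T$ gives $|\Psi^TM\zeta^j|\le2$. Also $\|\zeta^j\|_B\le1/\beta$. Thus

$$w^T\zeta^j\le T(\Psi,\zeta^j)\le a,\qquad\text{where }a=2(p+1)/\beta .$$

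The potential $\Phi=\sum_{r=p+1}^{2p}\psi^r$ on $J$ has size at most $1$. For each $i$ with $w_i>0$, apply Lemma 4.3 to $\Phi$, splitting $J$ into single indices and taking $a_j=\zeta^j_i\le a/w_i$. Multiply by $w_i$ and sum over $i$. With (15), for any fixed $\theta\in(0,1)$,

$$(2-o(1))p^2\le w^T\Phi\le\frac{2(p+1)}\beta\Big(\frac{|S|}\theta+\frac{|J|}{2-\theta}\Big).$$

Since $\theta$ is arbitrary, (b) follows. □

Arguing by contradiction, we obtain a uniform version of Lemma 4.4(a). There is an absolute constant $\epsilon\in(0,1/16]$ such that, whenever $\max_r\sigma(I_r)\le\beta$ and $\beta\ge1$,

$$p\ge1/\epsilon\quad\text{and}\quad\sigma(I)>(1-\epsilon)4p\beta\qquad\Longrightarrow\qquad|S|\ge p/11. \tag{16}$$

**Lemma 4.5.** *There is an absolute constant $c_0>0$ with the following property. If $(M,W)$ is a certified pair, $H\ge0$ has memory at most $m$, $n\ge2$ and $|I|\le n$, then*

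$$\sigma(I)\le3n^{1-c_0\delta(n,m)} .$$

**Proof.** Let $m(I)$ be the quantity (3) with $j$ and $t$ restricted to $I$. Fix an integer $p\ge1/\epsilon$. We show by induction on $l\ge0$ that

$$|I|\le(4p)^l\quad\Longrightarrow\quad\sigma(I)\le(4p)^l(1-\epsilon)^{l-1}\exp\big(11m(I)/p\big). \tag{17}$$

If $|I|\le4p$, this follows from $\sigma(I)\le|I|$. Otherwise split $I$ into $4p$ intervals with at most $(4p)^{l-1}$ indices each. Their lengths are at most

$$\beta=(4p)^{l-1}(1-\epsilon)^{l-2}\exp\big(11m(I)/p\big)\ge1 .$$

Suppose that (17) fails. By (16), at least $p/11$ gradients are held throughout each $I_r$ with $2p<r<3p$. For these $p-1$ intervals, $m(I_r)\le m(I)-p/11$, so induction gives $\sigma(I_r)\le\beta/2$. Then

$$\sigma(I)\le4p\beta-(p-1)\beta/2\le(1-\epsilon)4p\beta,$$

a contradiction. This proves (17).

Now let $|I|\le n$ and $l=\lfloor\log n/\log(4p)\rfloor$. Split $I$ into at most $2n/(4p)^l$ intervals to which (17) applies. This gives

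$$\sigma(I)\le3n\exp\Big(-\frac{\epsilon\log n}{\log(4p)}+\frac{11m}p\Big).$$

Put $\Lambda=2+m/\log n$ and $p=\lceil\Lambda^b\rceil$, so that $\log(4p)\le(b+3)\log\Lambda$. Choose the absolute constant $b$ so large that $2^b\ge1/\epsilon$ and

$$11\Lambda^{1-b}\le\frac\epsilon{2(b+3)\log\Lambda}\qquad\text{for all }\Lambda\ge2 .$$

The lemma follows with $c_0=\epsilon/(2b+6)$. □

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $m\ge1$,*

$$\min\{G(N,m),R(N,m)\}\ge cN^{-2+c\delta(N,m)} .$$

*If (2) uses only the last $m\le N$ gradients, both of its worst-case ratios are at least $cN^{-2}(N/m)^c$.*

**Proof.** Let $\rho$ exceed one of the two worst-case ratios of a method. Take the corresponding $M$ from Lemma 4.1, with $\nu=0$. Insert $\psi=\mathbf 1$ in (8) or (9). Since $[\mathbf 1]^2=\mathbf 1^TM\mathbf 1$, in both cases

$$\rho\ge\frac1{4\sigma([0,N])^2}.$$

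Lemma 4.5 with $n=N+1$ proves the first claim.

For the second claim, $h_{tj}=0$ whenever $t-j>m$. Fix $p=\lceil1/\epsilon\rceil$. If an interval is split into $4p$ parts with at least $m$ indices each, then $S$ is empty. Thus (16) and induction give

$$\sigma(I)\le m(4p)^l(1-\epsilon)^{l-1}\qquad\text{for }|I|\le m(4p)^l,$$

the case $|I|\le4pm$ being immediate. Choose the least $l$ with $m(4p)^l\ge N+1$. □

**Theorem 4.2.** *If $N\to\infty$ and $m=o(N)$, then $G(N,m)\ge(16-o(1))/N^2$. If also $m\ge2\sqrt N$, then $G(N,m)=(16+o(1))/N^2$. In contrast, $G(N,N)=(4+o(1))/N^2$.*

**Proof.** Let $\gamma(\theta)\le1$ be the supremum of $\sigma(I)/|I|$ over all certified pairs $(M,W)$ with $H\ge0$ and all intervals with $m(I)+1\le\theta|I|$. Let $\gamma_0$ be its monotone limit as $\theta\to0$. We show that $\gamma_0\le\frac12$.

Assume $\gamma_0>0$, and choose examples with $\theta\to0$ and $\sigma(I)/|I|\to\gamma_0$. Split each $I$ into $4p$ nearly equal parts, where $p=\lceil\theta^{-1/2}\rceil$. Since $p\theta\to0$, these parts have lengths at most $\beta=(\gamma_0+o(1))|I|/(4p)$, which tends to infinity. Also $|S|\le m(I)=o(|J|)$. Lemma 4.4(b) gives $\gamma_0\le\frac12$.

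Now take a method with memory at most $m=o(N)$, and take $\rho$ and $M$ from Lemma 4.1(b). Split $[0,N]$ into $q$ nearly equal intervals $J_r$, where $q\to\infty$ and $qm/N\to0$. Then $\sigma(J_r)\le(\frac12+o(1))N/q$, uniformly in $r$.

By (9), Lemma 4.3 applies with $i=N$ and $a_r=\sigma(J_r)$. Taking $\phi=\mathbf 1$ and $\theta=q^{-1/2}$ gives

$$1\le\big(\tfrac14+o(1)\big)N\sqrt\rho .$$

With full memory, the bound $\sigma(J_r)\le|J_r|$ gives the same inequality with $\frac12$ in place of $\frac14$. The upper bounds are Theorem 3.1 with $l=2$ and $l=1$. □

## 5. Linear convergence rate

**(H2)** $f$ satisfies (H1) and is $1/\kappa$-strongly convex.

Put $\nu=1/(\kappa-1)$. Lemma 4.1(a) now certifies $W_\nu$, whose step coefficients need be neither sparse nor nonnegative. The next lemma recovers a certificate for $W$ itself on intervals of up to about $\sqrt\kappa/4$ steps.

**Lemma 5.1.** *Let $(M,W_\nu)$ be a certified pair, where $H\ge0$ has memory at most $m$. If $|I|\le n$, $n\ge2$ and $\nu n^2\le1/16$, then $\sigma(I)\le8n^{1-c_0\delta(n,m)}$.*

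**Proof.** Eliminate the indices after $I$ from $M$ by taking a Schur complement, and delete those before $I$. Restrict $H$ to $I$. This produces a certified pair. Restriction to $I$ preserves the charge and seminorm of a potential on $I$ and does not increase its maximum. We may therefore assume that the whole index set is $I=\{1,\dots,q\}$, with $q\le n$.

Let $M_t$ be the Schur complement of $M$ onto the first $t$ indices, extended by zeros. Then $M_t-M_{t-1}=a_tb_t^T$, where

$$a_t=\frac{M_te_t}{\sqrt{(M_t)_{tt}}},\qquad b_t=\frac{M_t^Te_t}{\sqrt{(M_t)_{tt}}}.$$

For any $\psi$, let $\psi^{[t]}$ agree with $\psi$ up to index $t$ and satisfy $M^T\psi^{[t]}=0$ afterwards. Then $(\psi^{[t]})^TM=\psi^TM_t$. Hence $\psi^{[t]}-\psi^{[t-1]}=(a_t^T\psi)\zeta^t$, where $M^T\zeta^t=b_t$.

For any certified pair $(M,V)$ we have $\|\zeta^t\|_B^2=V_{tt}\le1$, and triangularity gives

$$b_t^TV\psi=\langle\zeta^t,\psi^{[t]}+\psi^{[t-1]}\rangle .$$

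With $k_t^2=\|\psi^{[t]}\|_B^2=\psi^TM_tV\psi$, it follows that

$$k_t\le\sum_{j\le t}|a_j^T\psi|,\qquad|b_t^TV\psi|\le k_t+k_{t-1}. \tag{18}$$

Given any $\phi$, put $z=W\phi$ and $\psi=\phi+\nu z$, so that $z=W_\nu\psi$. Define $k_t$ for $V=W_\nu$, and set $Q=k_q^2+\frac1q\sum_tk_t^2$. Then $\sum_tk_t\le q\sqrt Q$.

The estimates (18) also apply to the vector $z$ and the pair $(M^T,\mathrm{Id})$, with $a_t$ and $b_t$ interchanged. Combining the two versions gives, successively,

$$\sqrt{z^TM_tz}\le\sum_j|b_j^Tz|\le2q\sqrt Q,\qquad|a_t^Tz|\le4q\sqrt Q,\qquad\|z\|_B\le4q^2\sqrt Q .$$

The matrix $M'=M+\frac1q\sum_tM_t$ is admissible, and

$$\phi^TM'W\phi=Q-\nu z^TM'z\ge(1-8\nu q^2)Q\ge Q/2 .$$

Thus $(M',W)$ is a certified pair. Moreover,

$$\|\phi\|_B\le k_q+\nu\|z\|_B\le\tfrac54\sqrt Q .$$

Suppose now that $\phi$ is a potential on $I$ for $M$. Then $\phi^{[t]}$ is its first piece when $I$ is split after $t$. So $M_t^T\phi\ge0$, and the entries of this vector sum to at most $c(\phi)$. Hence $\phi$ is a potential for $M'$ with charge at most $2c(\phi)$. Lemma 4.5, applied to $(M',W)$, yields

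$$\|\phi\|_B^2\le\tfrac{25}8\,\phi^TM'W\phi\le\tfrac{25}4\big(3n^{1-c_0\delta(n,m)}\big)^2[\phi]^2 .\qquad\square$$

**Theorem 5.1.** *There is an absolute constant $c>0$ such that, for $\kappa\ge100$, $m\ge1$ and $0<\varepsilon\le\kappa^{-2}$,*

$$c\kappa^{1/2+c\delta(\kappa,m)}\log(1/\varepsilon)\le K(\kappa,m,\varepsilon)\le2\kappa^{1/2+2\delta(\kappa,m)}\lceil\log_2(1/\varepsilon)\rceil .$$

**Proof.** *Upper bound.* By (6), a run of A$(P;0,0)$ ending at $x_k$ satisfies $(\tau^2-\frac12)\|g_k\|^2\le f_0-f_k$. Under (H2), $\|g_k\|^2\ge2(f_k-f^*)/\kappa$. Any plan with $\tau^2\ge\kappa$ therefore halves the gap, and we repeat it.

Put $\Lambda=2+m/\log\kappa$. If $\Lambda\ge9$, use $P_l$ with $l=\lceil\log\kappa/\log\Lambda\rceil$ and $b=\lfloor2\kappa^{1/(2l)}\rfloor$. By (7), its strength is at least $\sqrt\kappa$, and it has at most $2^l\sqrt\kappa\le2\kappa^{1/2+\delta(\kappa,m)}$ steps. Since $l\le\log\kappa$, its memory is at most $2\sqrt\Lambda\log\kappa\le m$.

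If $\Lambda<9$, then $2\delta(\kappa,m)>\frac12$. In this case $\lceil\kappa\rceil$ unit steps of steepest descent halve the gap, which suffices.

*Lower bound.* A method with the required guarantee satisfies $f_N-f^*\le\frac\varepsilon2\|x_0-x^*\|^2$. Take $M$ from Lemma 4.1(a) with $\rho=\varepsilon$. Let $n=\lfloor1/(4\sqrt\nu)\rfloor\ge2$, and split $[0,N]$ into $q\le N/n+1$ intervals $J_r$ with at most $n$ indices each. Lemmas 4.2(d) and 5.1 give

$$s:=\sqrt\nu\,\max_r\sigma(J_r)\le\min\big\{\tfrac14,\ 2n^{-c_0\delta(n,m)}\big\}.$$

Split $\mathbf 1=\sum\psi^r$ accordingly. Put

$$\Phi^r=\psi^1+\dots+\psi^r,\qquad A_r=c(\Phi^r)=(\Phi^r)^TM\mathbf 1,\qquad k_r=\|\Phi^r\|_B .$$

By Lemma 4.2(b), $B(\Phi^r,\mathbf 1)=k_r^2$. Thus (8) implies

$$A_r\le\nu k_r^2+2\sqrt\varepsilon\,k_r\le z_r^2,\qquad\text{where }z_r=\sqrt\nu\,k_r+\sqrt{\varepsilon/\nu}.$$

Since $c(\psi^r)\le A_r$ and $\psi^r\le\mathbf 1$, we have $k_r\le k_{r-1}+\sigma(J_r)\sqrt{A_r}$. Hence $(1-s)z_r\le z_{r-1}$. Also $z_0=\sqrt{\varepsilon/\nu}$ and $z_q^2\ge A_q\ge1$. Therefore $\varepsilon\ge\nu(1-s)^{2q}$, and

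$$\tfrac12\log(1/\varepsilon)\le\log(\nu/\varepsilon)\le3sq\le3sN/n+\tfrac34 .$$

As $\log(1/\varepsilon)\ge9$, this gives

$$N\ge\tfrac1{24}\,n^{1+c_0\delta(n,m)}\log(1/\varepsilon).$$

Finally, $n\ge\sqrt\kappa/8$ and $n\ge\kappa^{1/8}$. The second inequality implies $\delta(n,m)\ge\delta(\kappa,m)/4$, and the claim follows. □

## 6. Conclusions

For memory gradient methods with fixed nonnegative coefficients, the best exponent differs from the accelerated one by $\Theta(\delta(N,m))$ for the gradient norm, and by $\Theta(\delta(\kappa,m))$ for the linear rate. Within this class, the advice in [2] to increase $m$ on ill-conditioned problems takes a precise form. A complexity of $\kappa^{1/2+o(1)}\log(1/\varepsilon)$ is attainable exactly when $m/\log\kappa\to\infty$, and a complexity of $O(\sqrt\kappa\log(1/\varepsilon))$ exactly when $m\ge\kappa^{\Omega(1)}$. Both statements allow the stored gradients to be selected.

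Two questions remain open. We have not determined the sharp constant multiplying $\delta$, and Theorem 4.2 proves the factor $4^l$ of Theorem 3.1 sharp only for $l=1,2$. It is also not settled here whether negative coefficients improve the trade-off, since Lemma 4.4 uses nonnegativity.
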